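# How hard is it to eliminate an epidemic on a vertex-transitive network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SIS epidemic spreads on a graph with $n$ nodes, and a controller who observes it distributes a total curing rate $r$. Drakopoulos, Ozdaglar and Tsitsiklis conjectured that, on bounded degree graphs, the expected time to extinction is exponential whenever $r$ is below a small multiple of the CutWidth $W$. They proved this when $W$ is linear in $n$. We prove it for all connected vertex-transitive graphs of bounded degree, for any $W$ and any nonempty initial set, with a bound exponential in $n$. The main step also shows that the pathwidth and treewidth of a finite vertex-transitive graph agree up to an absolute constant factor.

For vertex-transitive graphs with volume doubling, such as tori of fixed dimension, we also determine the budget needed for fast extinction *with high probability* from an arbitrary initial set, up to constant factors and an additive $O(\log n)$. The answer can be much smaller than the resistance of that set. One row of the $L\times L$ torus has resistance about $2L$, but its critical budget has order $L/\log L$.

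## 1. Introduction.

We study how much curing capacity is needed to eliminate a contagion from a network when the capacity can be redirected at any moment. Drakopoulos, Ozdaglar and Tsitsiklis [1] proposed two combinatorial measures of this need: the *CutWidth* $W$ of the graph and the *resistance* $\gamma(I_0)\le W$ of the initially infected set. We ask how far these measures remain valid on networks in which all nodes look alike.

### 1.1. Preview of the model.

Infection crosses each edge at unit rate. A controller assigns curing rates to the nodes, with sum at most $r$, and tries to shorten the time $\tau$ at which the infection disappears. The graph is vertex-transitive, with $n$ nodes and degree $\Delta$. This class contains every finite Cayley graph, and so ranges from cycles and tori to lamplighter graphs and expanders.

### 1.2. Main contribution.

Theorem 1 of [1] assumes $\gamma(I_0)\ge c_\gamma n$ and $r\le c_rn$, where $c_r<c_\gamma^2/(40\Delta)$. It concludes that $\tau$ is exponential in $n$ with probability at least $1/2$, and hence in expectation. That paper ends with two conjectures. The first is that a budget proportional to $W$ is necessary even when $W$ is sublinear. The second is that $c_\gamma^2$ can be replaced by $c_\gamma$. We obtain three results.

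a) **The expected time is governed by the CutWidth.** On every connected vertex-transitive graph, from every nonempty initial set and under every policy,
$$\mathbb E[\tau]\ \ge\ \frac1r\Big(\frac{W}{10^4\Delta r}\Big)^{\lfloor n/2\rfloor}.$$
For the expected time, this proves both conjectures on vertex-transitive graphs of bounded degree.

b) **The typical time is governed by a different quantity.** Suppose that the graph also has volume doubling. Cover $I_0$ by balls of dyadic radii, and let the surface of a ball be its volume divided by its radius. The resistance is comparable to the least possible total surface. The critical budget is comparable, up to an additive $O(\log n)$, to the least possible value of the *largest surface used at a single radius*. The two can differ by a factor of order $\log n$, already on the square torus.

c) **Pathwidth is linear in treewidth** on finite vertex-transitive graphs of any degree. More precisely, on a connected such graph, the pathwidth is within an absolute constant factor of $n$ times the vertex expansion. This is the main step toward a).

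### 1.3. Related literature.

The policy of [2] achieves $\mathbb E[\tau]\le 26n/r$ for large $n$ when $r\ge4W$ and $r\ge16\Delta\log_2n$. Lower bounds for all policies were known for expanders [4] and for linear CutWidth or resistance [1, 3]. It is noted in [1] that the drift argument of [4] applies whenever a suitable isoperimetric inequality is available, as on the mesh. Our Lemma 6 is a form of that argument. What we add is that every vertex-transitive graph satisfies such an inequality at the level of its CutWidth.

Lower bounds for policies that follow a fixed priority order appear in [5]. In a deterministic analogue, Bernshteyn and Lee [6] clear subdivided trees with fewer searchers than their pathwidth, exploiting the finite speed of the contamination. Our policy exploits the same feature.

In general graphs, pathwidth can exceed treewidth by a factor of order $\log n$, and by no more [7]. Huang, Hume, Kelly and Lam [8] remove this logarithm for the width profiles of bounded degree graphs whose separation profile has the form $m^a\log^bm$ with $a>0$. DeVos and Mohar [9] show that a vertex-transitive graph is ring-like if its diameter is large compared with its treewidth. We know of no earlier linear bound for all finite vertex-transitive graphs.

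Several of our tools are standard:

- path counting under symmetry [10];
- the uncrossing of crusades [11];
- the extraction of sparse cuts from $\ell_1$ metrics [12];
- greedy tiling by translates [13].

Proposition 1 rests on a discrete form of Gustin's boxing inequality [14]. Covers with a separate allowance for each radius occur in the non-uniform $k$-center problem, which [15] relates to firefighting on trees.

### 1.4. Outline of the paper.

Section 2 gives the model, and Section 3 the combinatorial tools. Section 4 states the results and reduces them to three statements, which are proved in Sections 5–7. Section 8 concludes. Routine proofs are in the Appendix.

## 2. The Model.

Throughout, $G=(V,E)$ is a finite, simple, connected graph with $n\ge2$ nodes. It is *vertex-transitive*, meaning that any node can be mapped to any other by an automorphism. Its degree is $\Delta$ and its diameter is $D$.

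The dynamics are those of [1]. The infected set at time $t$ is $I_t$, and $I_0\neq\emptyset$. A healthy node becomes infected at a rate equal to its number of infected neighbors. An infected node $x$ recovers at rate $\rho_x(t)$. A *policy* chooses these rates from the past history, subject to $\sum_x\rho_x(t)\le r$, where $r>0$. The time to extinction is $\tau=\inf\{t:I_t=\emptyset\}$.

Policies may leave budget unused and may randomize. Randomization is only a convenience, since the random seed can be fixed without lowering the probability of meeting a given deadline.

## 3. Graph theoretic preliminaries.

### 3.1. Notation and terminology.

Following [1], a *bag* is a subset of $V$, and $\operatorname{cut}(A)$ is the number of edges leaving the bag $A$. A *crusade* from $A$ is a sequence of bags $A=\omega_0,\dots,\omega_m=\emptyset$ with $|\omega_i\setminus\omega_{i+1}|\le1$. Its width is $\max_{i\ge1}\operatorname{cut}(\omega_i)$.

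The *resistance* $\gamma(A)$ is the least width of a crusade from $A$. The *CutWidth* is $W=\gamma(V)$. It is attained by a crusade that only removes nodes, and $\gamma(A)\le W$ for every $A$; see [1].

Let $\partial A$ be the set of nodes outside $A$ that have a neighbor in $A$. The *vertex expansion* is
$$h=\min\big\{|\partial A|/|A| : 0<|A|\le n/2\big\}.$$

For a bag $S$, let $p(S)$ be the least $k$ for which $S$ can be ordered so that $|S\cap\partial X|\le k$ for every initial segment $X$. This is the pathwidth of the subgraph induced by $S$ [16]. The next two lemmas are proved in Appendix A.

**Lemma 1.**

(i) *The function $p$ is monotone, and $p(S)\le|S|$.*

(ii) *If $S$ is partitioned into parts $S_i$, and $Z$ contains an endpoint of every edge between different parts, then $p(S)\le|Z|+\max_ip(S_i)$.*

(iii) *In an optimal ordering of $S$, at most $\Delta p(S)$ edges join any initial segment to the rest of $S$. Moreover, $\gamma(A)\le\Delta(|\partial S|+p(S))$ whenever $A\subseteq S$. In particular, $W\le\Delta p(V)$.*

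**Lemma 2** (after Bienstock and Seymour [11]). *Let $\emptyset=X_0,X_1,\dots,X_m=S$ be subsets of $S$ with $|X_i\setminus X_{i-1}|\le1$ and $|S\cap\partial X_i|\le k$ for all $i\ge 1$. Then $p(S)\le k$.*

### 3.2. Sliding a ball.

Call a pseudometric $d$ on $V$ *admissible* if it is invariant under automorphisms and $d(x,y)\le1$ for neighbors $x,y$. The graph distance is one example. Let $B_d(x,s)=\{y:d(x,y)\le s\}$. Its size $v_d(s)$ does not depend on $x$.

Lemma 2 does not require the sets $X_i$ to be nested. We can therefore fill a ball by sliding a copy of it into place from far away. By symmetry, the copy has a small boundary throughout its journey.

**Lemma 3.** *Let $d$ be admissible, let $s\ge1$, and suppose that $4s<\max_{x,y}d(x,y)$. Then every ball $B_d(o,s)$ lies in a bag $U$ with*
$$\max\{|\partial U|,\ p(U)\}\le 3v_d(4s)/s.$$

*Proof.* We have
$$\int_s^{2s}\big(v_d(u+2)-v_d(u-1)\big)\,du\le\int_{2s-1}^{2s+2}v_d(u)\,du\le3v_d(4s).$$
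So there is $u\in[s,2s]$ with $k:=v_d(u+2)-v_d(u-1)\le3v_d(4s)/s$. Put $U=B_d(o,u)$.

By transitivity, some node $o_0$ has $d(o_0,o)>4s$. Take a path $o_0,\dots,o_m=o$ in $G$, and let $U_i=B_d(o_i,u)$. Then $U_0\cap U=\emptyset$ and $U_m=U$.

Pass from $U_i$ to $U_{i+1}$ by changing the nodes of their symmetric difference one at a time. Every bag $Y$ met during this passage satisfies
$$B_d(o_i,u-1)\subseteq Y\subseteq B_d(o_i,u+1).$$
Thus $\partial Y\subseteq B_d(o_i,u+2)\setminus B_d(o_i,u-1)$, and $|\partial Y|\le k$. In particular, $|\partial U|\le k$.

The sets $Y\cap U$ lead from $\emptyset$ to $U$, and $U\cap\partial(Y\cap U)\subseteq\partial Y$. Lemma 2 gives $p(U)\le k$. ∎

### 3.3. Doubling graphs and the load of a cover.

This subsection and the next are needed only for Theorem 2. Write $B(x,s)$ and $v(s)$ for balls and volumes in the graph distance. We call $G$ *$K$-doubling* if $v(2s)\le Kv(s)$ for all real $s\ge0$. This implies $\Delta<K$ and $v(2^j)\le K^{j+1}$. Tori of a fixed dimension, with arbitrary side lengths, are $K$-doubling for a fixed $K$.

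The *scales* are $j=0,\dots,J$, where $J=\lceil\log_2D\rceil$. Put
$$v_j=v(2^j),\qquad\sigma_j=v_j/2^j.$$
Then $v_J=n$. Since $D>2^{J-1}$, we also have $v_j\ge2^{j-1}+1$ at every scale.

**Definition.** A *cover* of $A$ is a family of balls, with radii in $\{2^0,\dots,2^J\}$, whose union contains $A$. If it has $N_j$ balls of radius $2^j$, its *load at scale $j$* is $N_j\sigma_j$. The **peak load** and the **total load** of $A$ are
$$\kappa(A)=\min_{\text{covers}}\ \max_jN_j\sigma_j,\qquad H(A)=\min_{\text{covers}}\ \sum_jN_j\sigma_j.$$

Both functions are monotone and subadditive under unions. For nonempty $A$,
$$\tfrac12\le\kappa(A)\le H(A)\le\min\big\{K|A|,\ \sigma_J,\ (J+1)\kappa(A)\big\}.\tag{1}$$

The following two lemmas are also proved in Appendix A.

**Lemma 4.** *Let $G$ be $K$-doubling. If $A$ occupies a fraction $\theta$ of $B(x,2^j)$, then*
$$|\partial A\cap B(x,2^{j+1})|\ge\theta(1-\theta)\,\sigma_j/(3K).$$
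*In particular, $hn\ge\sigma_J/(6K)$.*

**Lemma 5.** *Let $G$ be $K$-doubling. Take $N_j$ balls of radius $2^{j+1}$ for each scale $j$. Their union lies in a bag $S$ with*
$$|\partial S|+p(S)\le C_0\sum_jN_j\sigma_j,\qquad C_0=96K^6.$$

### 3.4. Relating loads to the resistance.

The resistance corresponds to the total load. We prove this in Appendix B.

**Proposition 1.** *If $G$ is $K$-doubling and $A\ne\emptyset$, then $\gamma(A)+1$ and $H(A)$ agree up to factors depending only on $K$.*

**Example.** Let $G$ be the $L\times L$ torus, with $L\ge4$, and let $A$ be one row. We claim that
$$2L-2\le\gamma(A)\le W\le2L+2,\qquad\kappa(A)=\Theta(L/\log L).\tag{2}$$

Removing nodes row by row shows that $W\le2L+2$. Suppose that some crusade from $A$ has width below $2L-2$. If $\omega_i$ contains a full row, then $\omega_{i+1}$ meets at least $L-1$ columns. A column that is met but not filled contributes at least two edges to the cut, so $\omega_{i+1}$ contains a full column. The same holds with rows and columns exchanged. The crusade therefore never reaches $\emptyset$, a contradiction.

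For the peak load, note that $\sigma_j\le5\cdot2^j$. Let $m=\lfloor\frac12\log_2L\rfloor+1$. For each $j<m$, place $\lceil L/(m2^j)\rceil$ balls of radius $2^j$ along the row. Together these suffice to cover it, and each load is at most $5L/m+5\sqrt L$. The matching lower bound follows from (1) and Proposition 1.

## 4. The main results and the core of their proofs.

**Theorem 1.** *Let $G$ be connected and vertex-transitive, and put*
$$M=\frac1r\Big(\frac{W}{10^4\Delta r}\Big)^{\lfloor n/2\rfloor}.$$
*For every nonempty $I_0$ and every policy, $\mathbb E[\tau]\ge M$. If $|I_0|>n/2$, then also $\mathbb P(\tau\le t)\le t/M$ for all $t\ge0$. In particular, $r\le W/(2\cdot10^4\Delta)$ implies $\mathbb E[\tau]\ge2^{\lfloor n/2\rfloor}/n$.*

**Remark.** For bounded degree, the exponent has the right order. Consider the policy that waits until $I_t=V$, then cures along an optimal removal order, and starts over at the first infection. An attempt has expected length at most $n+n/r$ and succeeds with probability at least $(r/(r+W))^n$. Thus, for $1\le r\le W/(2\cdot10^4\Delta)$, the optimal expected time is $\exp\Theta(n\log(W/r))$.

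The expectation in Theorem 1 may come from rare sample paths. The next theorem describes what typically happens.

**Theorem 2.** *For every $K$ there are constants $c,C>0$ with the following property. Let $G$ be connected, vertex-transitive and $K$-doubling, let $I_0\ne\emptyset$, and put $\kappa=\kappa(I_0)$.*

(i) *If $r\le c\kappa$, then every policy has $\mathbb P(\tau\le e^{n/10})\le Ce^{-c\kappa}$.*

(ii) *If $r\ge C(\kappa+\log n)$, then some policy has $\mathbb P(\tau\le D)\ge1-C/r$.*

**Remark.** By (2), one infected row of the $L\times L$ torus can be eliminated by time $L$, with probability tending to one, using a budget of $O(L/\log L)$. Yet its resistance is within $4$ of the CutWidth. So the probability bound in Theorem 1 of [1] does not extend to sublinear resistance under a hypothesis of the form $r\le c\gamma(I_0)$. On doubling graphs, (1) and Proposition 1 show that $r\le c'\gamma(I_0)/\log n$ is enough for part (i), and the example shows that the logarithm is needed.

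Theorem 1 rests on the following deterministic result, in which $\operatorname{tw}$ denotes treewidth.

**Theorem 3.** *Every finite connected vertex-transitive graph with $n\ge2$ nodes satisfies*
$$h\lfloor n/2\rfloor\le p(V)\le1020\,hn\qquad\text{and}\qquad p(V)\le4080\,(\operatorname{tw}(G)+1).$$

We combine it with a drift estimate.

**Lemma 6.** *Let $\nu=\lfloor n/2\rfloor$ and $\eta=r\,(3er/(hn))^\nu$. Every policy has $\mathbb E[\tau]\ge1/\eta$. If $|I_0|>n/2$, then $\mathbb P(\tau\le t)\le\eta t$.*

*Proof.* Put $\lambda=r/h$ and
$$\Phi(m)=\sum_{0\le i<\min\{m,\nu+1\}}\lambda^i/i!.$$
When $|I_t|=m\in[1,\nu]$, infections occur at rate at least $hm$. The drift of $\Phi(|I_t|)$ is then at least
$$hm\frac{\lambda^m}{m!}-r\frac{\lambda^{m-1}}{(m-1)!}=0.$$
When $m>\nu$, the drift is at least $-r\lambda^\nu/\nu!\ge-\eta$, because $\nu!\ge(\nu/e)^\nu$ and $\nu\ge n/3$. Hence
$$\Phi(|I_0|)\le\Phi(n)\,\mathbb P(\tau>t)+\eta\,\mathbb E[\min\{t,\tau\}].$$
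The left side is at least $1$. If $\mathbb E[\tau]<\infty$, letting $t\to\infty$ gives the first claim. If $|I_0|>n/2$, the left side equals $\Phi(n)\ge1$, which gives the second. ∎

**Proof of Theorem 1.** Theorem 3 and Lemma 1(iii) give $hn\ge W/(1020\Delta)$. Since $3e\cdot1020<10^4$, we have $\eta\le1/M$, and Lemma 6 applies. The last statement also uses $W\le\Delta n$, so that $r\le n$. ∎

For Theorem 2(i), we must show that the epidemic reaches half of the graph, however small or scattered it is at first.

**Lemma 7.** *In the setting of Theorem 2, there are constants $c,C>0$ depending only on $K$, and a deterministic time $T$, such that $r\le c\kappa$ implies $\mathbb P(|I_T|\le n/2)\le Ce^{-c\kappa}$ under every policy.*

**Proof of Theorem 2(i).** By (1) and Lemma 4, we have $\kappa\le n$ and $hn\ge\kappa/(6K)$. For small $c$ this gives $\eta\le n2^{-n/3}$. On the event $|I_T|>n/2$, apply Lemma 6 from time $T$ onward. We obtain
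$$\mathbb P(\tau\le e^{n/10})\le Ce^{-c\kappa}+n2^{-n/3}e^{n/10}.$$
The last term is $O(e^{-n/10})$, and hence $O(e^{-\kappa/10})$. ∎

It remains to prove Theorem 3, Lemma 7 and Theorem 2(ii).

## 5. Proof of Theorem 3.

We first describe the idea. Recursive splitting pays for a separator at every level, and these payments can add up to a logarithmic loss. We measure the levels with a pseudometric built from a bag of least expansion. As long as its balls shrink quickly with the radius, the separators shrink geometrically. At the first level where the balls fail to shrink quickly, a ball has a small boundary relative to its volume. We then tile by copies of that ball, and Lemma 3 handles each tile without further recursion.

We use the following averaging fact twice. If $X,Y\ge0$ are random variables on a finite probability space, with $\mathbb E[Y]>0$ and $\mathbb E[X]\le a\,\mathbb E[Y]$, then some outcome has $Y>0$ and $X\le aY$.

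### 5.1. The pseudometric.

Let $A$ attain the minimum defining $h$. Put $\alpha=|A|/n$ and $\ell=\lfloor1/(2\alpha)\rfloor$, so that $1/4\le\ell\alpha\le1/2$. Let $R$ be the union of the images of $A$ under $\ell$ independent, uniformly random automorphisms. The law of $R$ is invariant, and for every node $x$,
$$|R|\le n/2,\qquad\mathbb P(x\in R)\ge1-e^{-1/4}>\tfrac15,\qquad\mathbb P(x\in\partial R)\le\ell\alpha h\le h/2.\tag{3}$$
Define
$$d(x,y)=\frac2h\,\mathbb P(x\in R,\ y\notin R)=\frac1h\,\mathbb E\big|\mathbf 1_R(x)-\mathbf 1_R(y)\big|.$$
The two expressions agree because $\mathbb P(x\in R)=\mathbb P(y\in R)$. The second shows that $d$ is a pseudometric. The first, together with (3), shows that it is admissible.

By (3), the average of $d(x,y)$ over $y$ exceeds $1/(5h)$. Therefore
$$\max_{x,y}d(x,y)>1/(5h).\tag{4}$$

### 5.2. Splitting and tiling.

For real $m>0$, let $p^*(m)=\max\{p(S):|S|\le m\}$.

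**Lemma 8.** *Let $1\le s\le1/(20h)$.*

(i) *If $m\ge16v_d(s)$, then $p^*(m)\le p^*(m/8)+8m/s$.*

(ii) *If $m<16v_d(s)$, then $p^*(m)\le51\,v_d(4s)/s$.*

*Proof.* (i) Consider a bag $Y$ with $|Y|>m/8\ge2v_d(s)$. Each node of $Y$ is at distance more than $s$ from at least half of $Y$. Thus
$$\mathbb E\big[|Y\cap R|\,|Y\setminus R|\big]=\frac h2\sum_{x,y\in Y}d(x,y)\ge\frac{hs|Y|^2}4,\qquad\mathbb E|Y\cap\partial R|\le\frac{h|Y|}2.$$
Some outcome of $R$ therefore splits $Y$ into two nonempty parts with
$$|Y\cap\partial R|\le\frac{16}{sm}\,|Y\cap R|\,|Y\setminus R|.$$
The set $Y\cap\partial R$ meets every edge between the two parts.

Now take $S$ with $|S|\le m$. Split it repeatedly in this way until every part has size at most $m/8$, and let $Z$ be the union of the sets $Y\cap\partial R$ used. Each unordered pair of nodes is separated at most once, so
$$|Z|\le\frac{16}{sm}\cdot\frac{m^2}2=\frac{8m}s.$$
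Lemma 1(ii) gives the claim.

(ii) By (4), Lemma 3 applies. It provides a bag $U$ with $|U|\ge v_d(s)>m/16$, for which $|\partial U|$ and $p(U)$ are at most $k=3v_d(4s)/s$.

For a nonempty bag $Y$ and a uniformly random automorphism $g$,
$$\mathbb E|Y\cap gU|=|Y||U|/n,\qquad\mathbb E|Y\cap\partial(gU)|\le|Y|k/n.$$
So some $g$ has $Y\cap gU\ne\emptyset$ and $|Y\cap\partial(gU)|\le(k/|U|)\,|Y\cap gU|$.

Start from $Y=S$, where $|S|\le m$. Make $Y\cap gU$ a part, add $Y\cap\partial(gU)$ to $Z$, and repeat with $Y\setminus gU$. In the end, $Z$ meets all edges between parts, and $|Z|\le km/|U|\le16k$. Each part lies in a copy of $U$. Lemma 1 gives $p(S)\le17k$. ∎

### 5.3. Completing the proof.

Let $m_j=8^{-j}n$ and $s_j=4^{-j}/(20h)$, so that $m_j/s_j=20hn\,2^{-j}$. Let $q\ge0$ be the first index for which $s_q<1$ or $m_q<16v_d(s_q)$. For $j<q$, Lemma 8(i) gives
$$p^*(m_j)\le p^*(m_{j+1})+160\,hn\,2^{-j}.$$

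We claim that $p^*(m_q)\le51m_q/s_q$.

**Case 1:** $s_q<1$. The claim follows from $p^*(m_q)\le m_q$.

**Case 2:** $s_q\ge1$. By Lemma 8(ii), it is enough to check that $v_d(4s_q)\le m_q$. This is trivial if $q=0$. If $q\ge1$, the choice of $q$ gives $v_d(4s_q)=v_d(s_{q-1})\le m_{q-1}/16<m_q$.

Summing, we obtain
$$p(V)\le320\,hn\,(1-2^{-q})+1020\,hn\,2^{-q}\le1020\,hn.$$
The lower bound on $p(V)$ follows by considering the initial segment of size $\lfloor n/2\rfloor$ in any ordering.

Finally, there is a set $Z$ of at most $\operatorname{tw}(G)+1$ nodes whose removal leaves components of size at most $n/2$ [17]. If $|Z|\ge n/4$, then $p(V)\le n\le4|Z|$. Otherwise, some union of components has size in $[n/4,n/2]$: either one component does, or we can accumulate components of size below $n/4$. The boundary of this union lies in $Z$, so $hn\le4|Z|$. ∎

## 6. Proof of Lemma 7.

We follow the infection around each initially infected node through successive scales. It can be stopped at a given scale only by many recoveries nearby or by an unusual shortage of infections. The places with many recoveries form a cover of peak load $O(r)$. We then show that the shortages are too sparse to account for the rest of $I_0$.

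### 6.1. Heavy and slow cells.

For each scale $j$, choose a maximal set of *centers* with pairwise distances greater than $2^j$. Assign every node to a center within distance $2^j$. This partitions $V$ into *cells* of scale $j$. The *zone* of a cell with center $z$ is $B(z,2^{j+2})$. We use three facts.

- A cell has at most $v_j$ nodes, and its zone has at most $K^2v_j$.
- The zone contains $B(x,2^{j+1})$ for every $x$ in the cell.
- A node $y$ lies in at most $K^4$ zones of scale $j$. Indeed, the balls of radius $2^{j-1}$ around their centers are disjoint and lie in $B(y,2^{j+3})$.

Let $a=96K^6(2K^2+5)$, $t_j=a(2^j-1)$ and $T=t_{J+1}$. *Window $j$* is the interval $(t_j,t_{j+1}]$. Credit each infection in window $j$ to one cell of scale $j$, chosen uniformly at random among those whose zone contains the newly infected node. During its window, a cell with zone $Q$ then receives credits at rate at least $K^{-4}|\partial I_t\cap Q|$.

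We use Meyer's time-change theorem [18]. It states that finitely many counting processes with no common jumps, whose compensators are continuous and tend to infinity, become independent unit-rate Poisson processes when each is parametrized by its own compensator.

To apply it, continue each cell's credit process after time $T$ by an independent unit-rate Poisson process. We obtain independent unit-rate Poisson processes $\Pi_\Lambda$, one for each cell $\Lambda$ of each scale. The number of infections credited to $\Lambda$ equals $\Pi_\Lambda$ evaluated at the integral of its credit rate over its window.

Call a cell $\Lambda$ of scale $j$

- *heavy* if more than $v_j/(4K)$ recoveries occur in its zone during window $j$;
- *slow* if $\Pi_\Lambda\big(av_j/(48K^6)\big)\le2K^2v_j$.

Cells are slow independently of one another. A Poisson variable $X$ with mean $\mu$ satisfies $\mathbb P(X\le m)\le2^me^{-\mu/2}$. Our choice of $a$ therefore gives
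$$\mathbb P(\Lambda\text{ is slow})\le e^{-5v_j}\le64^{-v_j}.\tag{5}$$

**Lemma 9.** *If some $x\in I_0$ lies in no heavy cell and no slow cell, then $|I_T|>n/2$.*

*Proof.* We show by induction that more than half of $B(x,2^{j-1})$ is infected at time $t_j$. For $j=0$ this ball is $\{x\}$, and the case $j=J+1$ is the lemma.

Assume the statement for some $j\le J$. Let $Q$ be the zone of the scale-$j$ cell containing $x$, and let $\theta_t$ be the infected fraction of $B(x,2^j)$. By doubling, $\theta_{t_j}\ge1/(2K)$. The cell is not heavy, so $\theta_t\ge1/(4K)$ throughout window $j$.

Suppose that $\theta_{t_{j+1}}\le1/2$. Since the cell is not heavy, $\theta_t\le3/4$ throughout the window. Lemma 4 gives $|\partial I_t\cap Q|\ge\sigma_j/(48K^2)$, so the integrated credit rate is at least $av_j/(48K^6)$.

On the other hand, the number of infections in $Q$ during the window is at most $|Q|$ plus the number of recoveries there. This is at most $2K^2v_j$. The cell is therefore slow, a contradiction. ∎

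### 6.2. Bounding the slow cells.

A *$q$-random bag* contains each node independently with probability $q$. Let $U$ be the union of all slow cells, over all scales.

**Lemma 10.** *The bag $U$ is stochastically dominated by a $\frac14$-random bag.*

*Proof.* Put $q_0=1/8$ and $q_{j+1}=q_j+2^{-j-4}$, so that $q_j\le1/4$ for all $j$. The scales are independent. By induction, it is enough to show that the union of the slow cells of scale $j$ with an independent $q_j$-random bag is dominated by a $q_{j+1}$-random bag. Both laws are products over the cells of scale $j$, so we may work inside one cell.

Let $\mathcal E$ be an increasing family of subsets of that cell, containing some subsets but not all. There are a set $X\notin\mathcal E$ and a node $y$ with $X\cup\{y\}\in\mathcal E$. Couple the $q_j$-random and $q_{j+1}$-random subsets through uniform labels on the nodes. They equal $X$ and $X\cup\{y\}$, respectively, with probability at least
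$$2^{-j-4}\,8^{-v_j}\ge64^{-v_j},$$
where we used $3v_j\ge j+4$.

Raising $q_j$ to $q_{j+1}$ thus increases the probability of $\mathcal E$ by at least $64^{-v_j}$. By (5), adding the whole cell when it is slow increases that probability by no more. ∎

We also need Frankl's bound for intersecting families; see [19]. A short proof is included in Appendix A.

**Lemma 11.** *If any two members of an increasing family $\mathcal F$ of bags, equal or not, share at least $t$ nodes, then a $\frac14$-random bag belongs to $\mathcal F$ with probability at most $3^{-t}$.*

Consider the increasing family
$$\mathcal F=\{X\subseteq V:\ \kappa(I_0\setminus X)\le\kappa/4\}.$$
For $X,X'\in\mathcal F$, subadditivity and (1) give $\kappa\le\kappa/4+\kappa/4+K|X\cap X'|$. Hence $|X\cap X'|\ge\kappa/(2K)$. Lemmas 10 and 11 yield
$$\mathbb P(U\in\mathcal F)\le3^{-\kappa/(2K)}.\tag{6}$$

### 6.3. Completing the proof.

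Let $R_j$ be the number of recoveries in window $j$. It is dominated by a Poisson variable with mean $ra2^j$. Put $\delta=1/(16K^5)$, and assume that $r\le\delta\kappa/(4a)$. Then
$$\mathbb P(R_j>\delta\kappa2^j)\le\exp(2ra2^j-\delta\kappa2^j)\le\exp(-\delta\kappa2^{j-1}).\tag{7}$$
Since $\kappa\ge1/2$, these bounds sum to at most $Ce^{-\delta\kappa/2}$.

Suppose that none of the events in (7) occurs. There are at most $4K^5R_j/v_j$ heavy cells of scale $j$, and each lies in a ball of radius $2^j$. These balls have load at most $4K^5R_j/2^j\le\kappa/4$.

If also $|I_T|\le n/2$, Lemma 9 shows that the heavy cells cover $I_0\setminus U$. Then $U\in\mathcal F$, and (6) completes the proof. ∎

## 7. Proof of Theorem 2(ii).

The policy treats the balls of an optimal cover in increasing order of radius. Those of radius $2^j$ are cleared within a time of order $2^j$, before they have grown much. The same budget can therefore be reused at every scale. An infection that travels unusually fast is passed on to a later scale.

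We use the graphical construction. Each ordered pair of neighbors carries a unit-rate Poisson process of *arrows*. Curing *marks* arrive at rate $r$, at a node chosen by the controller. An *infection path* moves forward in time and may jump along arrows. A node is infected at time $t$ exactly when it is reached at that time by a path that starts in $I_0$ at time $0$ and meets no mark.

The controller may be assumed to see all past arrows. It can simulate the arrows that cause no infection, and attribute each observed infection to a uniformly chosen infected neighbor.

### 7.1. Sweeping a bag.

The following is a high-probability variant of the excursion analysis in [2].

**Lemma 12.** *Suppose that $r\ge8\Delta p(S)$ and $ru\ge8|S|$. In a period of length $u$, the controller can ensure that every infection path that stays in $S$ throughout the period meets a mark, except with probability at most*
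$$(1+ru)\,2^{-r/(8\Delta)}+e^{-ru/8}.$$

*Proof.* Order $S$ as in Lemma 1(iii). Run an auxiliary epidemic $Y_t$ from $Y_0=S$, using the marks and the arrows inside $S$. Always aim the marks at the first node of $Y_t$. It is enough to show that $Y_u=\emptyset$ with the stated probability.

The nodes marked so far form an initial segment $X_t$, which contains $S\setminus Y_t$. Put $Z_t=|X_t\cap Y_t|$. The auxiliary infection rate is at most $\Delta p(S)+\Delta Z_t$. It is therefore at most $r/4$ until the first time $\zeta$ at which $Z_t>r/(8\Delta)$.

Each infection raises $Z_t$ by one, and each mark lowers it by one if it is positive. Before $\zeta$, the drift of $2^{Z_t}$ is thus negative when $Z_t>0$, and at most $r/4$ when $Z_t=0$. Hence
$$\mathbb P(\zeta\le u)\le(1+ru)\,2^{-r/(8\Delta)}.$$

Before $\zeta$, and while $Y_t\ne\emptyset$, the drift of $2^{|Y_t|}$ is at most $-(r/4)2^{|Y_t|}$. Hence
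$$\mathbb P(\zeta>u,\ Y_u\ne\emptyset)\le2^{|S|}e^{-ru/4}\le e^{-ru/8}.\qquad∎$$

### 7.2. The policy.

Let $b=1/(4eK)$ and $u_j=b(2^j-1)$. *Stage $j$* is the interval $[u_j,u_{j+1}]$, for $0\le j\le J$. Note that $u_{J+1}\le D$.

Say that a node $x$ *escapes at scale $j$* if, ignoring marks, some infection path from $x$ leaves $B(x,2^j)$ by time $u_{j+1}$. This requires a time-ordered chain of $m=2^j+1$ arrows starting at $x$. So
$$\mathbb P(x\text{ escapes at scale }j)\le\frac{(\Delta u_{j+1})^m}{m!}\le(2eKb)^m\le2^{-2^j}.\tag{8}$$
No node escapes at scale $J$.

Fix a cover of $I_0$ with $N_j\sigma_j\le\kappa$ for all $j$. For $x\in I_0$, let $i(x)$ be the scale of some ball of the cover that contains $x$. Put $A_0=\emptyset$, and for $j\ge1$ let
$$A_j=\{x\in I_0:\ i(x)<j\text{ and }x\text{ escapes at scale }j-1\}.$$
Let $S_j$ be the union of the balls of radius $2^{j+1}$ around the nodes of $A_j$ and around the centers of the cover's balls of scale $j$. This bag is known at time $u_j$. **During stage $j$, the policy sweeps $S_j$ as in Lemma 12.**

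If all sweeps succeed, then $\tau\le D$. To see this, take $x\in I_0$, and let $j\ge i(x)$ be the first scale at which $x$ does not escape. Either $j=i(x)$ or $x\in A_j$. In both cases $B(x,2^j)\subseteq S_j$. Every infection path from $x$ therefore stays in $S_j$ until time $u_{j+1}$, and meets a mark during stage $j$.

### 7.3. The probability of success.

At most $\sum_{i<j}N_iv_i\le\kappa2^j$ nodes have $i(x)<j$. Escape at scale $j-1$ depends only on the arrows inside $B(x,2^j)$. These events are thus independent for nodes more than $2^{j+1}$ apart. By (8),
$$\mathbb E|A_j|\le\kappa\,2^j\,2^{-2^{j-1}},\qquad\operatorname{Var}|A_j|\le K^{j+2}\,\mathbb E|A_j|.$$
Since $\sigma_j\le K^{j+1}$, there is a constant $C_1\ge1$, depending only on $K$, such that
$$\max_j\ \sigma_j\,\mathbb E|A_j|\le C_1\kappa,\qquad\sum_j\sigma_j^2\operatorname{Var}|A_j|\le C_1\kappa.$$

Let $C_2=16K(C_0+1/b)$ and $k=r/C_2$. If the constant $C$ in the theorem is large enough, then $k\ge2C_1\kappa$. By Chebyshev's inequality, $\sigma_j|A_j|\le k$ holds for all $j$, except with probability at most
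$$4C_1\kappa/k^2\le2C_2/r.$$

Whenever $\sigma_j|A_j|\le k$, we have $(N_j+|A_j|)\sigma_j\le2k$. Doubling and Lemma 5 then give
$$|S_j|\le2Kk\,2^j,\qquad p(S_j)\le2C_0k.$$
So the hypotheses of Lemma 12 hold with $u=b2^j$. We apply that lemma conditionally on the history up to time $u_j$. Since $J+1\le n$ and $u_{J+1}\le n$, the resulting failure probabilities sum to at most
$$n(1+r)\,2^{-r/(8K)}+n\,e^{-rb/8}.$$
This is at most $1/r$ when $r\ge C\log n$ and $C$ is large enough. The total failure probability is at most $(2C_2+1)/r$. ∎

## 8. Conclusions.

On vertex-transitive networks of bounded degree, the two conclusions of the main theorem of [1] extend in different ways. The bound on the expected time extends in full: a budget below a small multiple of the CutWidth makes it exponential in $n$, even from one infected node. The bound in probability does not extend with the resistance as its parameter. Under volume doubling, the right parameter is the peak load, up to constant factors and an additive $O(\log n)$.

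We make no claim about graphs that are not vertex-transitive, and we have not optimized the constants. Two questions remain within the vertex-transitive class. One is whether the factor $\Delta$ in Theorem 1 can be removed, given that Theorem 3 does not depend on the degree. The other is what replaces the peak load when doubling fails, for instance on lamplighter graphs.

## Appendix A. Proofs of the auxiliary lemmas.

**Proof of Lemma 1.** For (i), restrict an optimal ordering to the smaller bag. The bound $p(S)\le|S|$ is immediate.

For (ii), list the sets $S_i\setminus Z$ one after another, each in an optimal order, and put $S\cap Z$ last. Within $S$, the boundary of an initial segment consists of nodes of $Z$ and at most $p(S_i)$ nodes of the current part.

For (iii), each node of $S\cap\partial X$ has at most $\Delta$ edges to $X$. A crusade can jump from $A$ to $S$ and then remove the nodes of $S$ in order. Its cuts are at most $\Delta|\partial S|+\Delta p(S)$. ∎

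**Proof of Lemma 2.** The function $f(X)=|S\cap\partial X|$ is submodular on subsets of $S$, because $f(X)+|X|$ is the size of a union of closed neighborhoods in the induced subgraph. Among the sequences of the given length that satisfy the hypotheses, choose one that minimizes $\sum_if(X_i)$ and, subject to this, $\sum_i|X_i|$.

Replacing $X_i$ by $X_{i-1}\cup X_i$ preserves the endpoints and the condition on steps. By minimality, $f(X_{i-1}\cup X_i)\ge f(X_i)$. Submodularity then gives $f(X_{i-1}\cap X_i)\le f(X_{i-1})$.

Replacing $X_{i-1}$ by $X_{i-1}\cap X_i$ therefore gives another valid sequence, and minimality forces $X_{i-1}\subseteq X_i$. The sequence is nested and defines the required ordering. ∎

**Proof of Lemma 4.** Let $s=2^j$. For every ordered pair of nodes at distance at most $2s$, spread unit weight evenly over the shortest paths between them. There are $nv(2s)$ pairs, and each path has at most $3s$ nodes. By transitivity, the weight passing through any given node is at most $3sv(2s)\le3sKv_j$.

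A shortest path from $A\cap B(x,s)$ to $B(x,s)\setminus A$ stays in $B(x,2s)$ and meets $\partial A$. These paths have total weight $\theta(1-\theta)v_j^2$, which proves the inequality. Taking $j=J$ and $\theta=|A|/n\le1/2$ gives the bound on $hn$. ∎

**Proof of Lemma 5.** Write $w(U)=|\partial U|+p(U)$. Given bags $U_i$, apply Lemma 1(ii) to the parts $U_i\setminus\bigcup_{l<i}U_l$, with $Z=\bigcup_i\partial U_i$. Since the boundary of the union also lies in $Z$, we get $w(\bigcup_iU_i)\le2\sum_iw(U_i)$. It is therefore enough to cover one ball $B=B(x,2^{j+1})$ by bags whose $w$-values sum to at most $48K^6\sigma_j$.

If $j\le2$, use $B$ itself, since $w(B)\le K|B|\le4K^2\sigma_j$.

If $j\ge3$, let $s=2^{j-3}$, so that $s\ge1$ and $4s<D$. Choose a maximal subset of $B$ with pairwise distances greater than $s$. It has at most $v(2^{j+2})/v(s/2)\le K^6$ nodes, and the balls of radius $s$ around them cover $B$. Lemma 3 encloses each of these balls in a bag $U$ with $w(U)\le6v(4s)/s\le48\sigma_j$. ∎

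**Proof of Lemma 11.** We may take $t$ to be an integer. Let $\mu$ be the law of a $\frac14$-random subset. We prove a stronger claim by induction on the size of the ground set. If $\mathcal F$ and $\mathcal G$ are increasing, and every member of one shares at least $t$ elements with every member of the other, then $\mu(\mathcal F)\mu(\mathcal G)\le9^{-t}$. This is trivial if $t\le0$ or the ground set is empty.

Condition on one element being absent or present, and call the resulting measures $f_0\le f_1$ and $g_0\le g_1$. By induction, $f_0g_1$ and $f_1g_0$ are at most $9^{-t}$, and $f_1g_1=x9^{-t}$ for some $x\le9$.

If $x\le1$, we are done. Otherwise $f_0\le f_1/x$ and $g_0\le g_1/x$, so
$$\mu(\mathcal F)\mu(\mathcal G)\le9^{-t}\cdot\frac{x+6+9/x}{16}\le9^{-t}.$$
Taking $\mathcal G=\mathcal F$ proves the lemma. ∎

## Appendix B. Proof of Proposition 1.

Lemmas 5 and 1(iii) give $\gamma(A)\le KC_0H(A)$. Since $H(A)\ge1/2$, this proves one direction.

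For the other, take an optimal crusade from $A$, and put $X=\omega_1$. If $|X|\ge n/2$, then some $\omega_i$ with $i\ge1$ has exactly $\lfloor n/2\rfloor$ nodes. By Lemma 4 and (1),
$$\gamma(A)\ge hn/3\ge H(A)/(18K).$$

Suppose instead that $|X|<n/2$. For $x\in X$, let $j(x)$ be the first scale $j$ at which $X$ occupies less than half of $B(x,2^j)$. It occupies at least half of $B(x,2^{j(x)-1})$, and hence a fraction at least $1/(2K)$ of $B(x,2^{j(x)})$. By Lemma 4, the ball $B(x,2^{j(x)+1})$ contains at least $\sigma_{j(x)}/(12K^2)$ nodes of $\partial X$.

Select a disjoint subfamily of these last balls greedily, in decreasing order of radius. Replace each selected ball by the concentric ball of scale $\min\{j(x)+2,J\}$, whose load is at most $K^2\sigma_{j(x)}$. The new balls cover $X$. Therefore
$$H(X)\le12K^4|\partial X|\le12K^4\gamma(A).$$
Since $|A\setminus X|\le1$, we conclude that $H(A)\le12K^4\gamma(A)+K$. ∎
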